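# THE GAP BETWEEN THE EPISTEMIC AND STRONG PRODUCTS OF PARI-MUTUEL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n\geq 2$ variables on finite spaces, each described by a pari-mutuel model with loading $\delta$. Their independence may be expressed by the strong product or by the less informative epistemic product. In this paper, we study how far apart these two models can be. We prove that an event with epistemic upper probability one has strong upper probability at least $(1+\delta)^{-n/2}$. This constant is the best possible over all finite spaces, and we also find the best constant for unequal loadings. The bound belongs to a family of inequalities which, for equal loadings, gives up to a factor $2^n$ the largest epistemic upper probability compatible with a given strong one. When $(1+\delta)^{n/2}\geq n/2$, we deduce that the supremum of the difference between the two upper probabilities is exactly $1-(1+\delta)^{-n/2}$.

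**Keywords:** Pari-mutuel model, credal sets, epistemic independence, strong product, relative entropy.

## 1. Introduction

In the *pari-mutuel model* (PMM), a house sells bets at their fair price under a probability $P_0$, multiplied by a factor $1+\delta$ [18, 19]. Montes, Miranda and Destercke [17] studied this model on finite spaces. For two independent variables, they compared applying the loading $\delta$ before and after forming the product, and they pointed out that the first option requires a choice between several notions of independence [17, Sec. 6.2].

The two main candidates are strong and epistemic independence [3]. The first allows only mixtures of products of admissible marginals. The second allows every joint probability under which each variable has an admissible distribution given all the others. They lead to the same upper probabilities for rectangles, but not for arbitrary events. In this paper, we ask how much is at stake in this choice: *if the house sets its prices by strong independence, and only epistemic independence holds, by how much can it be wrong?*

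The relationship between the two products has been studied in [3, 6, 16], and multivariate versions of the PMM and of other distortion models in [8]. Related comparisons exist for nested and static risk measures [12], and a binary form of epistemic independence appears in the study of strong Santha–Vazirani sources [9]. For $n$ variables with loading $\delta$, the chain rule shows that the two upper probabilities differ by a factor of at most $(1+\delta)^{n-1}$. We are not aware of an earlier bound in terms of the loadings that improves on this elementary one.

We show that, for events of epistemic upper probability one, the correct exponent is $n/2$. After some preliminaries in Section 2, we proceed as follows:

- In Section 3 we prove that the epistemic and strong upper probabilities satisfy
$$\overline P_E(A)\leq(1+\delta)^{n-k}\,\overline P_S(A)^{1-\frac{k(k-1)}{n(n-1)}},\qquad k=1,\dots,n-1,$$
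whatever the sizes of the spaces. We also prove that every element of the epistemic product is within relative entropy $\frac n2\log(1+\delta)$ of the strong product. Both results are established for arbitrary loadings.
- In Section 4 we show that the bound on the relative entropy is optimal for every $n$ and every choice of loadings, by means of uniform distributions on large spaces. For equal loadings, the inequalities above describe the worst case up to a factor $2^n$. If irrelevance is assumed in one direction only, the exponent $n/2$ reverts to $n-1$.
- In Section 5 we compute the largest distance between the two products when $(1+\delta)^{n/2}\geq n/2$, and we obtain the optimal form of our inequalities in terms of the compounded loading alone.

Section 6 contains some final comments and open problems.

## 2. Preliminary concepts

### 2.1. Credal sets and the PMM.

All possibility spaces are finite, and we identify a probability with its mass function. A *gamble* is a real-valued function $f$, and $P(f)$ is its expectation under $P$. A *credal set* is a non-empty closed and convex set $\mathcal M$ of probabilities. Its upper and lower previsions are $\overline P(f)=\max_{P\in\mathcal M}P(f)$ and $\underline P(f)=-\overline P(-f)$. For an event $A$ with indicator $I_A$, we write $\overline P(A)=\overline P(I_A)$.

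Given a strictly positive probability $P_0$ and $\delta>0$, the PMM has upper probability $\min\{(1+\delta)P_0(A),1\}$. By [17, Cor. 1], its credal set is
$$\mathcal M(P_0,\delta)=\{P\text{ probability}\mid P(x)\leq(1+\delta)P_0(x)\ \ \forall x\}.$$

### 2.2. Independent products.

Consider $n\geq2$ variables with values in $\mathcal X_1,\dots,\mathcal X_n$, and a PMM $(P_0^i,\delta_i)$ on each $\mathcal X_i$. Let $\mathcal X=\prod_i\mathcal X_i$, and let $P_0$ be the product of the $P_0^i$. Our upper bounds hold for all marginal credal sets $\mathcal M_i$ such that
$$P_0^i\in\mathcal M_i\subseteq\mathcal M(P_0^i,\delta_i),\qquad i=1,\dots,n,\tag{1}$$
and we assume this throughout. In all the examples showing optimality, $\mathcal M_i=\mathcal M(P_0^i,\delta_i)$. We define
$$\Pi=\prod_{i=1}^n(1+\delta_i),\qquad 1+\delta=\Pi^{1/n},\qquad \Gamma=\min\Big\{\sqrt\Pi,\ \frac{\Pi}{\max_i(1+\delta_i)}\Big\}.\tag{2}$$
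When the loadings are equal, $\delta$ is their common value and $\Gamma=(1+\delta)^{n/2}$.

Let $[m]=\{1,\dots,m\}$, with $[0]=\emptyset$. For $x\in\mathcal X$ and $J\subseteq[n]$, we write $x_J=(x_j)_{j\in J}$ and $x_{-i}=x_{[n]\setminus\{i\}}$. Marginal and conditional mass functions are denoted by $P(x_J)$ and $P(x_i|x_J)$.

**Definition 1.** *The* strong product *$\mathcal M_S$ is the convex hull of the products $Q_1\otimes\dots\otimes Q_n$ with $Q_i\in\mathcal M_i$. The* epistemic product *$\mathcal M_E$ is the set of probabilities $P$ on $\mathcal X$ such that $P(\cdot|x_{-i})\in\mathcal M_i$ for every $i$ and every $x_{-i}$ with $P(x_{-i})>0$. Their upper previsions are denoted by $\overline P_S$ and $\overline P_E$.*

If $\underline P_i$ is the lower prevision of $\mathcal M_i$, then $P\in\mathcal M_E$ if and only if $P$ gives non-negative expectation to all the gambles $x\mapsto g(x)-\underline P_i(g(\cdot,x_{-i}))$. Thus $\mathcal M_E$ is closed and convex, and it is the credal set of the *independent natural extension* of [6].

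We have $P_0\in\mathcal M_S\subseteq\mathcal M_E$, so the strictly positive elements of $\mathcal M_E$ are dense in it. Moreover, the convexity of $\mathcal M_i$ implies that, for every $P\in\mathcal M_E$,
$$P(\cdot|x_J)\in\mathcal M_i\text{ on }\mathcal X_i\quad\text{whenever }i\notin J\text{ and }P(x_J)>0.\tag{3}$$
This gives the elementary bound mentioned in the introduction.

**Proposition 1.** *For every $P\in\mathcal M_E$ and every $i$ there is $Q\in\mathcal M_S$ such that $P\leq\frac{\Pi}{1+\delta_i}Q$.*

*Proof.* We may assume that $i=1$. If $P(x)>0$, Eqs. (1) and (3) give
$$P(x)=P(x_1)\prod_{j>1}P(x_j|x_{[j-1]})\leq\frac{\Pi}{1+\delta_1}\,P(x_1)\prod_{j>1}P_0^j(x_j).$$
It suffices to take $Q(x)=P(x_1)\prod_{j>1}P_0^j(x_j)$. □

### 2.3. Relative entropy.

The relative entropy of $R$ with respect to $Q$ is $D(R\|Q)=\sum_xR(x)\log\frac{R(x)}{Q(x)}$. It is non-negative and jointly lower semicontinuous, and it does not increase under marginalization [4]. If it is finite and $f\geq0$, Jensen's inequality gives
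$$R(\log f)\leq D(R\|Q)+\log Q(f),\tag{4}$$
where the expectation on the left is taken over the support of $R$. We measure the distance from $R$ to the strong product by
$$\sigma(R)=\min_{Q\in\mathcal M_S}D(R\|Q).$$
This is finite because $P_0\in\mathcal M_S$.

## 3. Bounding the epistemic product by the strong product

### 3.1. A resampling lemma.

Fix a strictly positive $P\in\mathcal M_E$ and a strictly positive probability $R$ on $\mathcal X$, which need not belong to $\mathcal M_E$. For $i\notin J$, define
$$a(i|J)=\sum_xR(x)\log\frac{R(x_i|x_J)}{P_0^i(x_i)},\qquad b(i|J)=\sum_xR(x)\log\frac{P(x_i|x_J)}{P_0^i(x_i)}.$$

We shall approximate $R$ by mixtures of products of conditional distributions of $P$. These mixtures are modelled on decoupled tangent sequences [7]. We estimate the error along a partial sweep of the Gibbs sampler. The use of conditionally independent copies to prove entropy inequalities goes back to [20], and relative entropy was decomposed along such sweeps, for a different purpose, in [15].

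**Lemma 1.** *For all integers $0\leq v\leq m\leq n$,*
$$\sigma(R)\leq\sum_{i\leq v}a(i|[m]\setminus\{i\})+\sum_{i>v}a(i|[i-1])-\sum_{i\leq v}b(i|[i-1])-\sum_{v<i\leq m}b(i|[v]).$$

*Proof.* Let $X$ have distribution $R$. For $i=1,\dots,v$ in turn, let
$$W^i=(Y_1,\dots,Y_{i-1},X_{i+1},\dots,X_m),$$
and, given everything drawn so far, draw $Y_i\in\mathcal X_i$ from $R(\cdot|W^i)$. For $0\leq i\leq v$, put
$$Z^i=(Y_1,\dots,Y_i,X_{i+1},\dots,X_m).$$
Each step redraws one coordinate from its conditional distribution given the others. Hence every $Z^i$ has the same distribution as $Z^0=X_{[m]}$.

We use lower-case letters for the values of these variables, with $y=(y_1,\dots,y_v)$. The joint mass function of $(X,Y)$ is
$$\pi(x,y)=R(z^0)\prod_{i\leq v}R(y_i|w^i)\prod_{i>m}R(x_i|x_{[i-1]}).$$
We have $R(z^{i-1})R(y_i|w^i)=R(z^i)R(x_i|w^i)$, because both sides are equal to $R(w^i)R(x_i|w^i)R(y_i|w^i)$. Applying this for $i=1,\dots,v$, and then expanding $R(z^v)$ by the chain rule, we obtain
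$$\pi(x,y)=R(y)\prod_{i\leq v}R(x_i|w^i)\prod_{v<i\leq m}R(x_i|z^v_{[i-1]})\prod_{i>m}R(x_i|x_{[i-1]}).$$

Now define
$$Q_y(x)=\prod_{i\leq v}P(x_i|y_{[i-1]})\prod_{v<i\leq m}P(x_i|y)\prod_{i>m}P_0^i(x_i).$$
For fixed $y$ this is a product measure, and its $i$-th factor belongs to $\mathcal M_i$ by Eqs. (1) and (3). Therefore the $x$-marginal of $\pi'(x,y)=R(y)Q_y(x)$ belongs to $\mathcal M_S$. Since the $x$-marginal of $\pi$ is $R$,
$$\begin{aligned}\sigma(R)\leq D(\pi\|\pi')={}&\sum_{i\leq v}\mathbb E\log\frac{R(X_i|W^i)}{P(X_i|Y_{[i-1]})}+\sum_{v<i\leq m}\mathbb E\log\frac{R(X_i|Z^v_{[i-1]})}{P(X_i|Y)}\\&+\sum_{i>m}\mathbb E\log\frac{R(X_i|X_{[i-1]})}{P_0^i(X_i)}.\end{aligned}$$

The $i$-th term of the first sum involves only $Z^{i-1}$, which is distributed as $X_{[m]}$. It is therefore equal to $a(i|[m]\setminus\{i\})-b(i|[i-1])$. The $i$-th term of the second sum involves only $Z^v$, and it is equal to $a(i|[i-1])-b(i|[v])$. The $i$-th term of the third sum is $a(i|[i-1])$. □

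### 3.2. A family of inequalities.

For $k=0,\dots,n$, let
$$\theta_k=1-\frac{k(k-1)}{n(n-1)}.$$
In particular, $\theta_0=\theta_1=1$, $\theta_{n-1}=2/n$ and $\theta_n=0$. Our next result combines the bounds in Lemma 1 so that only $n-k$ loadings have to be paid.

**Proposition 2.** *Let $P\in\mathcal M_E$ and $R$ be strictly positive. For every $k=0,\dots,n$,*
$$\theta_k\,\sigma(R)\leq D(R\|P)+(n-k)\log(1+\delta).\tag{5}$$

*Proof.* The case $k=n$ is trivial, and $k=0$ follows from $k=1$. Assume then that $1\leq k\leq n-1$.

*Step 1: symmetrization.* For $j=0,\dots,n-1$, let $a_j$ and $b_j$ be the averages of $a(i|J)$ and $b(i|J)$ over all pairs $(i,J)$ with $|J|=j$ and $i\notin J$. Let $e_j=a_j-b_j$. Then
$$e_j\geq0,\qquad\sum_{j=0}^{n-1}e_j=D(R\|P),\qquad b_j\leq\log(1+\delta).\tag{6}$$
The first relation holds because $e_j$ is an average of relative entropies. The second is the chain rule, averaged over all orders of the variables. The third follows by averaging $b(i|J)\leq\log(1+\delta_i)$, which is a consequence of Eqs. (1) and (3).

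Lemma 1 holds for every order of the variables. Averaging over the orders, the case $v=m=0$ gives
$$\sigma(R)\leq\sum_{j=0}^{n-1}a_j,\tag{7}$$
and the case $v<m$ gives
$$\sigma(R)\leq v\,a_{m-1}+\sum_{j=v}^{n-1}a_j-\sum_{j=0}^{v-1}b_j-(m-v)b_v.$$
Let $T=\sum_{j=k}^{n-1}a_j$ and $h=(n+k+1)/2$. For each $v\in\{0,\dots,k-1\}$, we average the last inequality over $m=k+1,\dots,n$ and get
$$\sigma(R)\leq\Big(1+\frac v{n-k}\Big)T+\sum_{j=v}^{k-1}a_j-\sum_{j=0}^{v-1}b_j-(h-v)b_v.\tag{8}$$

*Step 2: choice of the weights.* Note that $h-k\geq1$. Define $r_{k-1}=1$ and
$$r_j=\frac{(h-k)(h-k-1)}{(h-j-1)(h-j-2)},\qquad j=-1,\dots,k-2.$$
Then $0\leq r_{-1}\leq r_0\leq\dots\leq r_{k-1}=1$, and
$$(h-j)r_{j-1}=(h-j-2)r_j,\qquad j=0,\dots,k-1.\tag{9}$$
We give Eq. (7) the weight $\lambda_{-1}=(1+r_{-1})/2$, and Eq. (8) the weight $\lambda_v=(r_v-r_{v-1})/2$, for $v=0,\dots,k-1$. These weights are non-negative. Their partial sums are
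$$\Lambda_j=\sum_{v=-1}^j\lambda_v=\frac{1+r_j}2,$$
so they add up to one. By Eq. (9), $(h-j)\lambda_j=r_j$ for $j=0,\dots,k-1$.

*Step 3: the weighted sum.* For $0\leq j\leq k-1$, the coefficient of $a_j$ in the weighted sum is $\Lambda_j$. The coefficient of $-b_j$ is
$$(1-\Lambda_j)+(h-j)\lambda_j=\frac{1-r_j}2+r_j=\Lambda_j.$$
To find the coefficient of $T$, we use a telescoping sum:
$$\begin{aligned}\sum_{v=0}^{k-1}v\lambda_v=\sum_{j=0}^{k-2}\frac{1-r_j}2&=\frac{k-1}2-\frac{(h-k)(h-k-1)}2\Big(\frac1{h-k}-\frac1{h-1}\Big)\\&=\frac{k(k-1)}{2(h-1)}=\frac{k(k-1)}{n+k-1}.\end{aligned}$$
Since $(n-k)(n+k-1)=n(n-1)-k(k-1)$, the coefficient of $T$ is
$$1+\frac{k(k-1)}{(n-k)(n+k-1)}=\frac1{\theta_k}.$$
We have shown that $\sigma(R)\leq\sum_{j=0}^{k-1}\Lambda_je_j+T/\theta_k$. Using $\theta_k\Lambda_j\leq1$ and Eq. (6), we conclude that
$$\theta_k\sigma(R)\leq\sum_{j=0}^{k-1}e_j+\sum_{j=k}^{n-1}(e_j+b_j)\leq D(R\|P)+(n-k)\log(1+\delta).\qquad\square$$

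We pass from entropies to upper previsions by a standard duality argument; see for instance [2].

**Lemma 2.** *Let $\theta\in(0,1]$ and $C\geq0$. Assume that $\theta\sigma(R)\leq D(R\|P)+C$ for every strictly positive $R$ and every strictly positive $P\in\mathcal M_E$. Then $\overline P_E(f^\theta)\leq e^C\,\overline P_S(f)^\theta$ for every gamble $f\geq0$.*

*Proof.* By continuity, it suffices to bound $P(f^\theta)$ when $f$ and $P\in\mathcal M_E$ are strictly positive. Let $R(x)=f(x)^\theta P(x)/P(f^\theta)$. By Eq. (4), $R(\log f)\leq\sigma(R)+\log\overline P_S(f)$, whence
$$\log P(f^\theta)=\theta R(\log f)-D(R\|P)\leq C+\theta\log\overline P_S(f).\qquad\square$$

**Theorem 1.** *Assume that the marginals satisfy Eq. (1). For every gamble $f\geq0$ and every $k=1,\dots,n-1$,*
$$\overline P_E(f^{\theta_k})\leq(1+\delta)^{n-k}\,\overline P_S(f)^{\theta_k}.$$
*In particular, $\overline P_E(A)\leq(1+\delta)^{n-k}\,\overline P_S(A)^{\theta_k}$ for every $A\subseteq\mathcal X$.*

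*Proof.* Combine Proposition 2 and Lemma 2. □

The case $k=1$ is the elementary bound. At the other end, $k=n-1$ gives
$$\overline P_E(A)\leq(1+\delta)\,\overline P_S(A)^{2/n}.$$

### 3.3. Half of the compounded loading.

We now take $R=P$ in Proposition 2.

**Theorem 2.** *Assume that the marginals satisfy Eq. (1), and let $\Gamma$ be given by Eq. (2). Then:*

(a) *$\sigma(P)\leq\log\Gamma$ for every $P\in\mathcal M_E$.*

(b) *$P(\log f)\leq\log\Gamma$ for every $P\in\mathcal M_E$ and every $f\geq0$ with $\overline P_S(f)\leq1$.*

(c) *If $\overline P_E(A)=1$, then $\overline P_S(A)\geq1/\Gamma$.*

*Proof.* If $P$ is strictly positive, Eq. (5) with $R=P$ and $k=n-1$ gives $\sigma(P)\leq\frac n2\log(1+\delta)=\log\sqrt\Pi$. This extends to every $P\in\mathcal M_E$, because $\mathcal M_S$ is compact and $D$ is lower semicontinuous. Moreover, Proposition 1 gives $\sigma(P)\leq\log\frac{\Pi}{1+\delta_i}$ for every $i$. This proves (a).

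Statement (b) follows from (a) and Eq. (4). For (c), take $P\in\mathcal M_E$ with $P(A)=1$ and apply (b) to $f=I_A/\overline P_S(A)$. □

Statement (b) has a betting interpretation. Suppose that the house sells each gamble at its strong upper prevision, and that a gambler knows the true distribution $P\in\mathcal M_E$. Then the growth rate of the gambler's capital, in the sense of Kelly [13], is at most $\frac12\sum_i\log(1+\delta_i)$.

**Remark 1.** The factor $1/2$ can also be seen directly. For $R=P$ and $v=m=n$, Lemma 1 bounds $\sigma(P)$ by $H(X)-\sum_iH(X_i|X_{-i})$, where $H$ is Shannon entropy. This is Han's *dual total correlation* [10]. Using instead the product of the marginals of $P$, we bound $\sigma(P)$ by the *total correlation* $\sum_iH(X_i)-H(X)$. The two bounds add up to the sum of the mutual informations $I(X_i;X_{-i})$, which is at most $\log\Pi$.

Austin [1] proved that a measure with small dual total correlation is a low-information mixture of measures that are close to products in a transportation metric. Here we need an approximation in relative entropy, by products whose factors lie in prescribed credal sets. ♦

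## 4. Tightness of the bounds

In this section, each $\mathcal X_i$ has $N$ elements, $P_0^i$ is uniform and $\mathcal M_i=\mathcal M(P_0^i,\delta_i)$.

### 4.1. Pairwise compatibility constraints.

Consider functions $G_{ij}:\mathcal X_i\times\mathcal X_j\to\{0,1\}$ for $i<j$. We call $x_i$ and $x_j$ *compatible* when $G_{ij}(x_i,x_j)=1$. For $J\subseteq[n]$, let $K_J$ be the set of those $x\in\mathcal X$ whose coordinates in $J$ are pairwise compatible.

The strong product cannot exploit constraints of this kind when they are chosen at random. This is a version of the counting lemma for quasi-random graphs [14], and we include its proof.

**Lemma 3.** *Let $\rho_{ij}=\rho_{ji}\in(0,1]$ for $i\neq j$, and let $\varepsilon>0$. For $N$ large enough, there are functions $G_{ij}$, identically one when $\rho_{ij}=1$, such that:*

(a) *$\big|Q(K_J)-\prod_{i<j,\ i,j\in J}\rho_{ij}\big|\leq\varepsilon$ for every $Q\in\mathcal M_S$ and every $J\subseteq[n]$.*

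(b) *For every $i$ and $x_{-i}$, the proportion of elements of $\mathcal X_i$ compatible with all the coordinates of $x_{-i}$ is at least $\prod_{j\neq i}\rho_{ij}-\varepsilon$.*

*Proof.* Choose all the values $G_{ij}(x_i,x_j)$ independently, equal to one with probability $\rho_{ij}$. By Hoeffding's inequality [11], (b) fails with probability at most $nN^{n-1}e^{-2\varepsilon^2N}$.

Let $\eta=\varepsilon/\sum_{i<j}(1+\delta_i)(1+\delta_j)$. The same inequality shows that, except with probability at most $2\binom n24^Ne^{-2\eta^2N^2}$,
$$\Big|\sum_{x_i,x_j}\big(G_{ij}(x_i,x_j)-\rho_{ij}\big)\varphi(x_i)\psi(x_j)\Big|\leq\eta N^2\tag{10}$$
for all $i<j$ and all $\{0,1\}$-valued functions $\varphi,\psi$. For large $N$ we can therefore fix functions $G_{ij}$ satisfying both (b) and Eq. (10). By bilinearity, Eq. (10) then holds for all $[0,1]$-valued $\varphi,\psi$.

It suffices to prove (a) for a product $Q=\otimes_iQ_i$ with $Q_i\leq(1+\delta_i)/N$. Write $Q(K_J)$ as the expectation of the product of the $G_{ij}$ with $i,j\in J$, and replace these factors by the constants $\rho_{ij}$ one at a time.

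When replacing $G_{ij}$, fix all the coordinates other than $x_i,x_j$. Each of the remaining factors takes values in $[0,1]$ and depends on at most one of $x_i,x_j$. After including the weights $Q_i(x_i)Q_j(x_j)$, the change has the form of the sum in Eq. (10), with
$$0\leq\varphi\leq Q_i\leq\frac{1+\delta_i}N,\qquad0\leq\psi\leq Q_j\leq\frac{1+\delta_j}N.$$
Its absolute value is thus at most $(1+\delta_i)(1+\delta_j)\eta$. Averaging over the fixed coordinates and adding over the pairs gives (a). □

### 4.2. Events of upper probability one.

**Theorem 3.** *For every $n\geq2$, all loadings $\delta_1,\dots,\delta_n>0$ and every $s>1/\Gamma$, there are PMMs with these loadings and an event $A$ such that*
$$\overline P_E(A)=1\quad\text{and}\quad\overline P_S(A)\leq s.$$
*As a consequence, $\Gamma$ cannot be replaced by a smaller function of the loadings in any of the three statements of Theorem 2.*

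*Proof.* Let $\ell_i=\log(1+\delta_i)$ and $L=\sum_i\ell_i$, and assume that $\ell_1$ is the largest of the $\ell_i$. We first find numbers $\beta_{ij}=\beta_{ji}\geq0$ such that
$$\sum_{j\neq i}\beta_{ij}\leq\ell_i\ \ \forall i\qquad\text{and}\qquad\sum_{i<j}\beta_{ij}=\log\Gamma.$$

*Case 1: $\ell_1\geq L/2$.* Here $\log\Gamma=L-\ell_1$. Take $\beta_{1j}=\ell_j$ for $j>1$, and zero for the other pairs.

*Case 2: $\ell_1<L/2$.* Here $\log\Gamma=L/2$. Divide a circle of length $L$ into arcs of lengths $\ell_1,\dots,\ell_n$. Let $\beta_{ij}$ be the length of the set of points of the $i$-th arc whose antipode lies in the $j$-th arc. No arc contains two antipodal points, so $\sum_{j\neq i}\beta_{ij}=\ell_i$ and $\sum_{i<j}\beta_{ij}=L/2$.

Now choose $\tau\in(0,1)$ with $\Gamma^{-\tau}<s$, and let $\rho_{ij}=e^{-\tau\beta_{ij}}$. Then
$$\prod_{i<j}\rho_{ij}=\Gamma^{-\tau}\quad\text{and}\quad\prod_{j\neq i}\rho_{ij}>\frac1{1+\delta_i}\ \ \forall i.$$
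Apply Lemma 3 with $\varepsilon$ small enough, and let $A=K_{[n]}$. By (a), $A$ is non-empty and $\overline P_S(A)\leq s$.

Let $P$ be uniform on $A$. If $P(x_{-i})>0$, then $P(\cdot|x_{-i})$ is uniform on the elements compatible with all the coordinates of $x_{-i}$. By (b) there are at least $N/(1+\delta_i)$ of them, so $P(\cdot|x_{-i})\in\mathcal M(P_0^i,\delta_i)$. Hence $P\in\mathcal M_E$ and $\overline P_E(A)=1$.

This shows that Theorem 2(c) is optimal. The same follows for (a) and (b), since each of them implies (c) with the same constant. □

For some loadings there are explicit examples.

**Example 1.** Let $n=3$ and $\delta_1=\delta_2=\delta_3=3$, and let each $\mathcal X_i$ be the space $\mathbb F_2^d$ of binary vectors of length $d$. Let $A$ be the event that the three vectors are pairwise orthogonal modulo 2. At least a quarter of all vectors are orthogonal to any two given ones. Therefore the uniform distribution on $A$ belongs to $\mathcal M_E$, and $\overline P_E(A)=1$.

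Here $G_{ij}-\frac12=\frac12(-1)^{\langle x_i,x_j\rangle}$ is a matrix with operator norm $2^{d/2-1}$. The functions $\varphi,\psi$ at the end of the proof of Lemma 3 have squared Euclidean norm at most $4\cdot2^{-d}$. Each of the three replacements in that proof thus costs at most $2\cdot2^{-d/2}$. Together with Theorem 2, this gives
$$\frac18\leq\overline P_S(A)\leq\frac18+6\cdot2^{-d/2}.$$
Proposition 1 only gives the lower bound $1/16$. ♦

**Remark 2.** Let $p\in(0,1)$ be such that $pN$ is an integer, and let $1+\delta_i=1/p$ for all $i$. The extreme points of each marginal are then the uniform distributions on sets of $pN$ elements [17, Lemma 2]. Theorem 2(c) has the following combinatorial consequence. If $A\subseteq[N]^n$ is non-empty, and every axis-parallel line that meets $A$ contains at least $pN$ of its points, then $A$ has density at least $p^{n/2}$ in some product of $n$ sets of size $pN$. By the proof of Theorem 3, this density is optimal as $N\to\infty$. ♦

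The exponent $n/2$ depends on irrelevance being mutual. Let $\mathcal M_F$ be the *forward irrelevant product* [5], formed by the probabilities with $P(\cdot|x_{[i-1]})\in\mathcal M_i$ whenever $P(x_{[i-1]})>0$. Let $\overline P_F$ be its upper prevision.

**Proposition 3.** *Assume that all the loadings are equal to $\delta$. If $\overline P_F(A)=1$, then $\overline P_S(A)\geq(1+\delta)^{-(n-1)}$, and this constant is optimal.*

*Proof.* The proof of Proposition 1 with $i=1$ applies to every $P\in\mathcal M_F$, and it gives the bound.

For optimality, take $\tau\in(0,1)$. Apply Lemma 3 with $\rho_{1j}=(1+\delta)^{-\tau}$ for $j>1$, and $\rho_{ij}=1$ for the other pairs. Let $X_1$ be uniform and, given $X_1$, let the other variables be independent and uniform on the elements compatible with $X_1$. For small $\varepsilon$, Lemma 3(b) shows that this distribution belongs to $\mathcal M_F$. It is concentrated on $K_{[n]}$, and $\overline P_S(K_{[n]})\leq(1+\delta)^{-\tau(n-1)}+\varepsilon$. Let $\varepsilon\to0$ and $\tau\to1$. □

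### 4.3. Arbitrary events.

Fix $n$ and a common loading $\delta$. For $s\in(0,1]$, let $\Phi(s)$ be the supremum of $\overline P_E(A)$ over all finite spaces, all marginal PMMs with loading $\delta$ and all events with $\overline P_S(A)\leq s$. Define
$$B_k(s)=(1+\delta)^{n-k}s^{\theta_k},\qquad B(s)=\min_{1\leq k\leq n}B_k(s).$$

**Theorem 4.** *For every $n\geq2$ and every common loading $\delta>0$:*

(a) *$2^{-n}B(s)\leq\Phi(s)\leq B(s)$ for all $s\in(0,1]$.*

(b) *$\Phi(s)=1$ if $s>(1+\delta)^{-n/2}$, and $\Phi(s)<1$ if $s<(1+\delta)^{-n/2}$.*

(c) *$\lim_{s\to0}\Phi(s)/s=(1+\delta)^{n-1}$.*

*Proof.* Theorem 1 and $B_n=1$ give $\Phi\leq B$. Statement (b) follows from $\Phi\leq B_{n-1}$ and Theorem 3.

For the lower bound, write $c=1+\delta$ and take $s'\in(0,s)$. Apply Lemma 3 with $\varepsilon<\min\{s',s-s'\}$ and all $\rho_{ij}$ equal to the number $\rho$ such that $\rho^{\binom n2}=s'$. Then $A=K_{[n]}$ satisfies $\overline P_S(A)\leq s$. Define
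$$\omega(x)=\max\{|J|:x\in K_J\},\qquad P(x)=\frac{c^{\omega(x)}P_0(x)}{P_0(c^\omega)}.$$
Changing one coordinate of $x$ changes $\omega(x)$ by at most one. Hence any two values of $P(\cdot|x_{-i})$ differ by a factor of at most $c$. It follows that $P(x_i|x_{-i})\leq c/N$, so $P\in\mathcal M_E$.

We have $\omega=n$ on $A$, and $c^\omega\leq c+\sum_{|J|\geq2}c^{|J|}I_{K_J}$. By Lemma 3(a) applied to $P_0$,
$$\Phi(s)\geq P(A)\geq\frac{c^n(s'-\varepsilon)}{c+\sum_{k=2}^n\binom nkc^k\big(\rho^{\binom k2}+\varepsilon\big)}.$$
Letting $\varepsilon\to0$ and then $s'\to s$, we obtain
$$\Phi(s)\geq\frac{c^ns}{c+\sum_{k=2}^n\binom nkc^ks^{1-\theta_k}}=\Big(\frac1{B_1(s)}+\sum_{k=2}^n\binom nk\frac1{B_k(s)}\Big)^{-1}.$$
The last expression is at least $2^{-n}B(s)$, which proves (a). The denominator of the middle expression tends to $c$ as $s\to0$. Together with $\Phi\leq B_1$, this proves (c). □

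If $s=\rho^{\binom n2}$, then $B_{k+1}(s)/B_k(s)=\rho^{-k}/(1+\delta)$. Thus, for $1\leq k\leq n-1$, the $k$-th inequality of Theorem 1 is the strongest one when $\rho^k<1/(1+\delta)<\rho^{k-1}$. By taking $\delta$ large in (a), we see that none of the powers $n-k$ can be lowered. Note that the lower bound in (a) is informative only for large loadings, whereas (b) and (c) are exact for all of them.

## 5. Some consequences

### 5.1. The distance between the two products.

Given the loadings, let $\Delta$ be the supremum of $\overline P_E(A)-\overline P_S(A)$ over all finite spaces, all marginal PMMs with these loadings and all events. By conjugacy, it is also the supremum of the difference between the lower probabilities.

**Theorem 5.** *If $\Gamma\geq n/2$, then $\Delta=1-1/\Gamma$. The value is the same if events are replaced by gambles with values in $[0,1]$.*

*Proof.* Theorem 3 gives $\Delta\geq1-1/\Gamma$. Conversely, let $0\leq f\leq1$, $t=\overline P_E(f)$ and $s=\overline P_S(f)$.

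If $\Gamma=\Pi/\max_i(1+\delta_i)$, Proposition 1 gives $s\geq t/\Gamma$, whence $t-s\leq1-1/\Gamma$.

Otherwise, $\Gamma=(1+\delta)^{n/2}$. Since $f\leq f^{2/n}$, Theorem 1 with $k=n-1$ gives $t\leq(1+\delta)s^{2/n}$. Therefore
$$t-s\leq t-t^{n/2}/\Gamma.$$
As $\Gamma\geq n/2$, the right-hand side is non-decreasing for $t\in[0,1]$, so it is at most $1-1/\Gamma$. □

For equal loadings, the hypothesis reads $(1+\delta)^{n/2}\geq n/2$. It holds for every fixed $\delta$ once $n$ is large enough. It holds for every $n$ if $\delta\geq e^{1/e}-1\approx0.445$, because $x^{1/x}\leq e^{1/e}$ for all $x>0$.

**Example 2.** Take $n=100$ variables with loading $\delta=0.1$, so that $\Gamma=1.1^{50}\approx117.4$. An event with epistemic upper probability one has strong upper probability at least $1/\Gamma\approx0.0085$, while the elementary bound only guarantees about $0.00008$. Since $\Gamma\geq50$, we also get $\Delta\approx0.9915$. ♦

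### 5.2. Bounds in terms of the compounded loading.

Finally, we give a version of Theorem 1 in which the number of variables enters only through $\Pi$.

**Theorem 6.** *Assume that the marginals satisfy Eq. (1). For every $\theta\in(0,1]$ and every gamble $f\geq0$,*
$$\overline P_E(f^\theta)^{1/\theta}\leq\Pi^{\kappa(\theta)}\,\overline P_S(f),\qquad\text{where }\ \kappa(\theta)=\frac1{1+\sqrt{1-\theta}}.$$
*For each $\theta$, this is the smallest exponent that is valid for all $n$ and all marginal PMMs.*

*Proof.* Let $u=\sqrt{1-\theta}$, and average Eq. (5) over $k=0,\dots,n$ with the binomial weights $\binom nku^k(1-u)^{n-k}$. The mean of $\theta_k$ is $1-u^2=\theta$, and the mean of $n-k$ is $n(1-u)$. Hence
$$\theta\sigma(R)\leq D(R\|P)+(1-u)\log\Pi.$$
Lemma 2 gives the inequality, because $(1-u)/\theta=\kappa(\theta)$.

Suppose now that it always holds with an exponent $\kappa'$. Then $\Phi(s)\leq\Pi^{\theta\kappa'}s^\theta$ for all $n$, $\delta$ and $s$. If $\theta=1$, Theorem 4(c) gives $\kappa'\geq(n-1)/n$ for all $n$, so $\kappa'\geq1$.

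If $\theta<1$, take $s=\Pi^{-1/(2u)}$. Writing $y=k/n$, we have $\theta_k\leq1-y^2+1/n$, and therefore
$$\frac{\log(B_k(s)/s^\theta)}{\log\Pi}=1-y-\frac{\theta_k-\theta}{2u}\geq1-u+\frac{(y-u)^2}{2u}-\frac1{2un}.$$
By Theorem 4(a),
$$\theta\kappa'\geq1-u-\frac1{2un}-\frac{\log2}{\log(1+\delta)}.$$
Letting $n$ and $\delta$ tend to infinity gives $\kappa'\geq\kappa(\theta)$. □

The exponent $\kappa(\theta)$ increases from $1/2$, in the limit $\theta\to0$ that corresponds to logarithmic utility, to $1$ for a risk-neutral gambler. For events we obtain a threshold at the exponent $1/2$.

**Corollary 1.** *Let $\gamma>0$.*

(a) *If $\gamma>1/2$ and the marginals satisfy Eq. (1), then*
$$\overline P_S(A)\leq\Pi^{-\gamma}\ \Longrightarrow\ \overline P_E(A)\leq\Pi^{-(\gamma-1/2)^2/\gamma}.$$

(b) *If $\gamma<1/2$, then for every $n\geq2$ and every common loading $\delta>0$ there are marginal PMMs and an event with $\overline P_S(A)\leq\Pi^{-\gamma}$ and $\overline P_E(A)=1$.*

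*Proof.* For (a), apply Theorem 6 to $I_A$ with $\theta=1-u^2$ and $u=1/(2\gamma)$. The resulting exponent of $\Pi$ is $1-u-\gamma(1-u^2)=-(\gamma-1/2)^2/\gamma$. Statement (b) follows from Theorem 3. □

## 6. Conclusions

The disagreement between epistemic and strong independence for pari-mutuel marginals is controlled by the loadings, regardless of the sizes of the spaces. With a common loading $\delta$, the ratio between the two upper probabilities can approach $(1+\delta)^{n-1}$ on very rare events. On events of epistemic upper probability one, its supremum is exactly $(1+\delta)^{n/2}$. Both values are approached by events defined through pairwise constraints.

These results allow guarantees to be transferred between the two models. If a failure probability is shown under strong independence to be at most $(1+\delta)^{-\gamma n}$ for a fixed $\gamma>1/2$, it remains exponentially small under epistemic independence. For $\gamma<1/2$, no general conclusion of this kind is possible.

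We leave three questions open. The first is whether Theorem 5 remains true when $\Gamma<n/2$; in that range Theorem 3 still gives $\Delta\geq1-1/\Gamma$, but we have not proved the reverse inequality in general. The second is to determine $\Phi$ exactly, closing the factor $2^n$ in Theorem 4(a). The third is to find the optimal constants in Theorem 2 for spaces of a fixed size, since our extremal examples require large ones.

## References

[1] T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56(3):459–499, 2020.

[2] E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19(2):373–405, 2009.

[3] I. Couso, S. Moral, and P. Walley. A survey of concepts of independence for imprecise probabilities. *Risk Decision and Policy*, 5:165–181, 2000.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

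[5] G. de Cooman and E. Miranda. Forward irrelevance. *Journal of Statistical Planning and Inference*, 139(2):256–276, 2009.

[6] G. de Cooman, E. Miranda, and M. Zaffalon. Independent natural extension. *Artificial Intelligence*, 175(12–13):1911–1950, 2011.

[7] V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[8] S. Destercke, I. Montes, and E. Miranda. Processing multiple distortion models: a comparative study. *Proceedings of Machine Learning Research*, 147:122–131, 2021.

[9] D. Gavinsky and P. Pudlák. Santha–Vazirani sources, deterministic condensers and very strong extractors. arXiv:1907.04640, 2019.

[10] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36(2):133–156, 1978.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

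[12] D. A. Iancu, M. Petrik, and D. Subramanian. Tight approximations of dynamic risk measures. *Mathematics of Operations Research*, 40(3):655–682, 2015.

[13] J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35(4):917–926, 1956.

[14] L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[15] K. Marton. Bounding relative entropy by the relative entropy of local specifications in product spaces. arXiv:0907.4491, 2009.

[16] E. Miranda and M. Zaffalon. Conformity and independence with coherent lower previsions. *International Journal of Approximate Reasoning*, 78:125–137, 2016.

[17] I. Montes, E. Miranda, and S. Destercke. Pari-mutuel probabilities as an uncertainty model. *Information Sciences*, 481:550–573, 2019.

[18] R. Pelessoni, P. Vicig, and M. Zaffalon. Inference and risk measurement with the pari-mutuel model. *International Journal of Approximate Reasoning*, 51(9):1145–1158, 2010.

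[19] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.

[20] Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44(4):1440–1452, 1998.
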